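\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sig}[1]{\lfloor #1\rceil}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}

\begin{document}
\begin{frontmatter}
\title{Rate-Free Memoryless Gain Scheduling of Super-Twisting Observers Is Possible Exactly up to Order Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper considers sliding mode observers and differentiators with $n$ states whose discontinuous gain $\beta$ follows the current magnitude of the perturbation. The other injection terms are continuous memoryless functions of $\beta$ and of the sliding variable. In that variable they are odd, sign-preserving and locally Lipschitz away from zero, and the first is nondecreasing. Otherwise they are arbitrary. We ask whether one such design can be stable without perturbation and converge for every bounded perturbation with bounded derivative, when neither bound is known. This is possible if and only if $n\le3$. For $n=3$, explicit gains give a finite convergence time whose bound does not depend on the size or the speed of the perturbation. These gains grow like $\beta^2$, which is optimal for the usual power injections. For $n\ge4$, every design in the class that is globally asymptotically stable without perturbation has a nonzero periodic solution under some smooth periodic perturbation. The amplitude needed is bounded in terms of the design at its lowest gain, whatever is done at higher gains.
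\end{abstract}
\end{frontmatter}

\section{Introduction}

The super-twisting algorithm (STA) and its higher order versions reject a bounded perturbation exactly and in finite time while measuring only the sliding variable \cite{Levant98,Levant03}. Their discontinuous gain has to dominate the perturbation. A gain tuned for the worst case causes needless chattering at all other times, and many adaptive laws have been designed to lower it \cite{Shtessel12,Utkin13}.

Xiong, Kamal and Jin \cite{Xiong} make the discontinuous gain of the STA follow the perturbation $\rho$ itself. They reconstruct $\rho$ with a third order observer and drive the gain to $\beta=\max(\beta_m,|\rho|/\eta)$, with $\eta$ close to one. The other gain is a fixed function of $\beta$, selected with a Lyapunov function that does not depend on $\beta$. This selection is attractive because it uses no bound on the size or the rate of $\beta$. The variable gain STA of \cite{Gonzalez} also rests on a gain-independent Lyapunov function. The conclusion of \cite{Xiong} suggests that the mechanism carries over to higher order sliding modes.

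The higher order results known to us need more information. Levant and Livne obtained local convergence for a time-varying bound $L(t)\ge|\rho(t)|$ \cite{LL12}, and global convergence when a bound on $|\dot L/L|$ is known \cite{LL18}; see also \cite{Moreno18}. The predefined-time differentiator of \cite{Gomez} also assumes a bounded logarithmic derivative. The Lyapunov functions of \cite{CruzZavala} are built for constant gains, and the recent certificates of \cite{Zapf} cover compact boxes of gains. These works do not say whether the extra information is really needed.

This paper answers that question for memoryless output injections that satisfy the sign, monotonicity and regularity conditions of Section~\ref{sec:problem}. The order $n$ is the number of states, so the STA has order two.
\begin{itemize}
\item At order three the mechanism works. Theorem~\ref{thm:pos} gives explicit gains and a convergence time bound for any measurable, locally bounded $\beta$ that exceeds $|\rho|$ by a fixed margin. Theorem~\ref{thm:growth} shows that, for power injections, the quadratic growth of these gains cannot be reduced.
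\item At every order $n\ge4$ it fails, for all injections in the class. Theorem~\ref{thm:neg} shows that every nominally stable design has a nonzero periodic solution under a smooth periodic perturbation.
\end{itemize}
The threshold has a simple cause. By raising the gain whenever the sliding variable leaves a thin strip, the perturbation can pin one or two states near zero. The remaining states then see only a relay and fixed linear terms. Such a system is robustly stable only if it has a single state.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:main} proves the results. Section~\ref{sec:exam} gives examples and Section~\ref{sec:con} concludes.

\section{Problem statement}\label{sec:problem}

Write $\sig{x}^a=|x|^a\sgn(x)$ for $a>0$, and let $\sgn(0)=[-1,1]$. The norm $|\cdot|$ is Euclidean, $e_i$ is the $i$th unit vector, and $Az=(z_2,\dots,z_n,0)$ in any dimension. For $n\ge2$ consider
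\begin{subequations}\label{sys}
\begin{align}
\dot z_i&=z_{i+1}-\varphi_i(\beta(t),z_1),\qquad 1\le i<n,\\
\dot z_n&\in-\beta(t)\sgn(z_1)-\varphi_n(\beta(t),z_1)+\rho(t).
\end{align}
\end{subequations}
Solutions are understood in the sense of Filippov, and stability statements refer to all solutions. System \eqref{sys} is the error system of an observer for a chain of $n$ integrators, or of a differentiator that estimates $n-1$ derivatives. As in \cite{Xiong}, the perturbation magnitude is taken to be available and
\begin{equation}\label{law}
\beta(t)=\max\bigl(\beta_m,\,|\rho(t)|/\eta\bigr),\qquad \beta_m>0,\quad 0<\eta<1.
\end{equation}

A \emph{schedule} is a continuous map $\varphi:[\beta_m,\infty)\times\bbR\to\bbR^n$ such that
\begin{description}
\item[(S1)] $\varphi(\beta,\cdot)$ is odd, $\varphi_i(\beta,x)\ge0$ for $x\ge0$ and all $i$, and $\varphi_1(\beta,\cdot)$ is nondecreasing;
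\item[(S2)] $\varphi$ is Lipschitz in $x$ on each compact subset of $\{(\beta,x):x\ne0\}$.
\end{description}
This includes the \emph{power schedules}
\begin{equation}\label{power}
\varphi_i(\beta,x)=k_i(\beta)\sig{x}^{(n-i)/n}\quad(i<n),\qquad \varphi_n=0,
\end{equation}
with any continuous gains $k_i\ge0$. It also allows added linear or higher degree terms, and nonlinearities whose shape changes with $\beta$.

The \emph{nominal system} is \eqref{sys}, \eqref{law} with $\rho\equiv0$. A schedule is \emph{rate-free} if
\begin{description}
\item[(R1)] the origin of the nominal system is globally asymptotically stable;
\item[(R2)] for every bounded $\rho$ with bounded derivative, every solution of \eqref{sys}, \eqref{law} tends to zero.
\end{description}
The problem is to decide for which $n$ a rate-free schedule exists.

Two known facts will be used. Let $F$ be upper semicontinuous on $\bbR^n$ with nonempty compact convex values. Suppose that the origin of $\dot z\in F(z)$ is globally asymptotically stable: it is Lyapunov stable, and all maximal solutions exist on $[0,\infty)$ and tend to it.
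\begin{description}
\item[(F1)] There is a smooth, proper, positive definite $V$ with $\langle\nabla V(z),f\rangle<0$ for all $z\ne0$ and $f\in F(z)$ \cite{CLS}. In particular, solutions from a compact set are uniformly bounded and converge uniformly.
\item[(F2)] The solutions on $[0,T]$ that start in a given compact connected set form a connected subset of $C([0,T];\bbR^n)$. This is the Kneser property \cite[Ch.~2]{AC}.
\end{description}

\section{Adaptive-gain design and its limit}\label{sec:main}

We first construct rate-free schedules for $n\le3$. We then derive conditions that any rate-free schedule must satisfy, and use them to exclude $n\ge4$.

\subsection{Selection of the gains for orders two and three}

For $n=2$, put $s=\sig{z_1}^{1/2}$ and
\[
V_2(z)=\max\{|z_2|,\ |z_2-2s|,\ 2|s|\}.
\]
For $n=3$, put $p=\sig{z_1}^{2/3}$ and
\begin{align*}
a(z)&=\bigl(\max\{z_2-\tfrac32p,\ z_2-3p,\ 9p,\ 0\}\bigr)^{1/2},\\
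V_3(z)&=\max\{a(z)-z_3,\ a(-z)+z_3,\ 3a(z),\ 3a(-z)\}.
\end{align*}
Both $V_2$ and $V_3$ are continuous, proper and positive definite. The case $n=2$ below is known in substance \cite{Xiong,Gonzalez} and is included for completeness.

\begin{thm}\label{thm:pos}
Let $\nu>0$, and let $\alpha,\beta,\rho$ be measurable and locally bounded, with $\beta(t)\ge|\rho(t)|+\nu$. In \eqref{sys} take $\varphi_n=0$ and
\begin{align*}
n=2:&\quad \varphi_1=\nu^{1/2}\alpha\sig{z_1}^{1/2}, &&\alpha\ge2\beta/\nu+1,\\
n=3:&\quad \varphi_1=\nu^{1/3}\alpha\sig{z_1}^{2/3},\quad \varphi_2=2\nu^{2/3}\alpha\sig{z_1}^{1/3}, &&\alpha\ge4(\beta/\nu)^2+9.
\end{align*}
Then every solution satisfies
\begin{equation}\label{time}
V_n(z(t)/\nu)\le\max\{0,\ V_n(z(0)/\nu)-t\},\qquad t\ge0.
\end{equation}
In particular, $\nu=(1-\eta)\beta_m$ and equality in the bound on $\alpha$ give a rate-free schedule.
\end{thm}

\begin{proof}
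Dividing $z,\beta,\rho$ by $\nu$, we may take $\nu=1$. Then $\beta\ge1$, and for $z_1\neq0$ we have $\dot z_n=-b\sgn(z_1)$ with $1\le b\le2\beta-1$. We first show that, while $z_1\ne0$, the function $V_n(z(t))$ is locally absolutely continuous and $\dot V_n\le-1$ almost everywhere. It suffices to examine the terms that attain the maximum.

For $n=2$, assume by symmetry that $s>0$. Then $2\dot s=z_2/s-\alpha$. In the regions $z_2\ge2s$, $0\le z_2\le2s$ and $z_2\le0$, the function $V_2$ equals $z_2$, $2s$ and $2s-z_2$. The derivatives are at most $-b$, $2-\alpha$ and $b-\alpha$, and each of these is at most $-1$.

For $n=3$, put $s=\sig{z_1}^{1/3}$, so that $p=s|s|$ and
\[
\dot p=\tfrac23\bigl(z_2/|s|-\alpha s\bigr),\qquad \dot z_2=z_3-2\alpha s,\qquad V_3\ge\max\{|z_3|,9|s|\}.
\]
By the symmetry $(z,\rho)\mapsto(-z,-\rho)$, we may assume that $V_3$ equals $a-z_3$ or $3a$, where $a=a(z)$.

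Suppose $s>0$. Then $a^2=\max\{z_2-\frac32p,\,9p\}>0$. If $a=3s$, then $z_2\le\frac{21}2s^2$ and
\[
\dot a=z_2/s^2-\alpha\le\tfrac32-4\beta^2\le-2\beta.
\]
If $a^2=z_2-\frac32p$, then $z_2\ge a^2$ and
\[
2a\dot a=z_3-\alpha s-z_2/s\le z_3-2\sqrt{\alpha z_2}\le z_3-4\beta a.
\]
In both cases $\dot a\le\max\{z_3,0\}/(2a)-2\beta$. When $V_3=a-z_3$, we have $z_3\le-2a$, and so $\dot V_3\le-2\beta+b\le-1$. When $V_3=3a$, we have $z_3\le3a$, and so $\dot V_3\le3(\frac32-2\beta)\le-\frac32$.

Suppose $s<0$. Then $a^2=\max\{y,0\}$ with $y=z_2-3p$. The gain cancels from the derivative of $y$:
\[
\dot y=z_3-2z_2/|s|=z_3+6|s|-2y/|s|.
\]
When $V_3=3a$, we have $|s|\le a/3$ and $z_3\le3a$. Hence $\dot y\le3a+2a-6a=-a$ and $\dot V_3\le-\frac32$. When $V_3=a-z_3$, we have $-z_3\ge\frac23V_3\ge6|s|$, so $\dot y<0$ if $y>0$. If $y=0$, then $-z_3=V_3\ge9|s|$ and again $\dot y<0$. If $y<0$, then $a$ vanishes locally. Since $y$ is $C^1$, the function $a$ is absolutely continuous and nonincreasing near each of these times. Therefore $\dot V_3\le-\dot z_3=-b\le-1$.

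Now take an interval on which $z\ne0$. The gains are locally bounded, so a zero of $z_1$ with $z_2\ne0$ is an isolated zero of $z_1$. For $n=3$, a common zero of $z_1$ and $z_2$ is an isolated zero of $z_2$. Thus the zeros of $z_1$ form a relatively closed countable set. The continuous function $V_n(z(t))+t$ is locally nonincreasing off this set, and hence is nonincreasing on the whole interval. This proves \eqref{time}. Finally, \eqref{law} gives $\beta-|\rho|\ge(1-\eta)\beta_m$.
\end{proof}

\subsection{Fast variation of the gain}

From now on $n\ge2$ is arbitrary and $\varphi$ is a schedule satisfying (R1). Call a level $\beta_1\ge\beta_m$ \emph{safe} if no $C^\infty$ periodic $\rho$ with $|\rho|\le\eta\beta_1$ gives \eqref{sys}, \eqref{law} a nonzero periodic solution. For a rate-free schedule, every level is safe. The full injections at the levels $\beta_m$ and $\beta_1$ are
\[
\phi^0(x)=\varphi(\beta_m,x)+\beta_m\sgn(x)e_n,\qquad
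\phi(x)=\varphi(\beta_1,x)+\beta_1\sgn(x)e_n.
\]

We fix some constants that depend only on $\phi^0$. Let $M=\sup_{0<|x|\le1}|\phi^0(x)|$. If a nominal solution has $|z_1|\le1$ on $[0,\tau]$, with $0<\tau\le1$, then $z_1(t)$ differs from the polynomial $\sum_iz_i(0)t^{i-1}/(i-1)!$ by at most $2M$. Hence there is $R(\tau)\ge1$ such that, for nominal solutions,
\begin{equation}\label{obs}
|z_1|\le1\text{ on }[0,\tau]\quad\Longrightarrow\quad|z(0)|<R(\tau).
\end{equation}
Set
\[
R=R(1),\quad C_1=7nR,\quad \tau_0=\frac1{2(C_1+M+2)},\quad K=2\bigl(R(\tau_0)+C_1\bigr).
\]

Let $\varepsilon=\eta\beta_m/2$. For $0<\delta<1$, put $E_\delta=\{|z_1|\ge\delta,\ |z|\le K\}$ and consider
\begin{equation}\label{relax}
\dot z\in Az-(1-\theta)\phi^0(z_1)-\theta\phi(z_1)+ve_n.
\end{equation}
Here $(\theta,v)$ ranges over $[0,1]\times[-\varepsilon,\varepsilon]$ when $z\in E_\delta$, and equals $(0,0)$ otherwise. This inclusion is upper semicontinuous with compact convex values, and it contains the nominal system. The next lemma combines the usual chattering approximation with a closing argument based on controllability.

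\begin{lem}\label{lem:relax}
If $\beta_1$ is safe, then the origin of \eqref{relax} is globally asymptotically stable for every $\delta\in(0,1)$.
\end{lem}

\begin{proof}
Outside the compact set $E_\delta$, solutions of \eqref{relax} are nominal. By (R1) and (F1), the origin is stable, every solution is bounded, and a solution that eventually avoids $E_\delta$ tends to zero. Suppose that a solution $z$, with measurable controls $\theta,v$, visits $E_\delta$ at arbitrarily large times.

We claim that there are $\tau,\ell'>0$ with the following property. Whenever $z(t_0)\in E_\delta$, system \eqref{sys}, \eqref{law} can be steered on $I=[t_0,t_0+\tau]$ from $z(t_0)$ to any point within $\ell'$ of $z(t_0+\tau)$. The steering perturbation is smooth, vanishes near the ends of $I$, and satisfies $|\rho|\le\eta\beta_1$.

Since $z$ is Lipschitz, $|z_1|\ge\delta/2$ on $I$ if $\tau\le1$ is small. Let $\Lambda$ be a Lipschitz constant of $\varphi$ in $x$ for $\beta\le\beta_1$ and $\delta/4\le|x|\le\sup|z_1|+1$. For $\lambda\in\bbR^n$, let $v_\lambda$ be the minimum energy control that steers $\zeta'=A\zeta+v_\lambda e_n$ from $0$ to $\lambda$ in unit time. Choose $\ell>0$ so that $|v_\lambda|\le\varepsilon$ for $|\lambda|\le\ell$.

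Let $z^\lambda$ start at $z(t_0)$ and solve the equation in \eqref{relax} with the same $\theta(t)$ and with $\tilde v(t)=v(t)+v_\lambda((t-t_0)/\tau)$ in place of $v$. Put $D=\operatorname{diag}(\tau^n,\dots,\tau)$. In the time $(t-t_0)/\tau$, the variable $\zeta=D^{-1}(z^\lambda-z)$ satisfies
\[
|\zeta'-A\zeta-v_\lambda e_n|\le\tau\Lambda|\zeta_1|
\]
as long as $|z_1^\lambda-z_1|\le\delta/4$. By Gronwall's inequality we can fix $\tau$, independently of $t_0$, so that $|z_1^\lambda-z_1|\le\delta/8$ on $I$ and $|\zeta(1)-\lambda|\le\ell/4$ for all $|\lambda|\le\ell$.

The velocity of $z^\lambda$ is a convex combination of the four velocities of \eqref{sys}, \eqref{law} for $\rho=\pm\eta\beta_m$ and $\rho=\pm\eta\beta_1$. The weights are
\[
\frac{1-\theta}2\Bigl(1\pm\frac{\tilde v}{\eta\beta_m}\Bigr),\qquad
\frac{\theta}2\Bigl(1\pm\frac{\tilde v}{\eta\beta_1}\Bigr).
\]
Divide $I$ into $N$ equal parts. On each part use the four values of $\rho$ in turn, for durations equal to the integrals of their weights. Set this step function to zero within $2N^{-2}$ of the ends of $I$, and convolve it with a mollifier supported in $(-N^{-2},N^{-2})$. These two operations change it only on a set of measure $O(1/N)$.

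By Gronwall's inequality, the resulting solutions $z^{\lambda,N}$ of \eqref{sys}, \eqref{law} tend to $z^\lambda$ as $N\to\infty$, uniformly in $t$ and $\lambda$. For large $N$, the map $\lambda\mapsto D^{-1}(z^{\lambda,N}-z)(t_0+\tau)$ is therefore continuous and within $\ell/2$ of the identity on $\{|\lambda|\le\ell\}$. By Brouwer's theorem, its image contains the ball of radius $\ell/2$. The claim follows with $\ell'=\tau^n\ell/2$.

Let $t_1$ be the first visit of $z$ to $E_\delta$, and let $t_{i+1}$ be the first visit at or after $t_i+\tau$. On $[t_i+\tau,t_{i+1}]$ the solution is nominal. Since $z$ is bounded, there are $i<j$ with $|z(t_i+\tau)-z(t_j+\tau)|\le\ell'$. Start at $z(t_i+\tau)$ and follow $z$, with $\rho=0$, between the windows $[t_k,t_k+\tau]$. On each window with $i<k<j$, use the claim to steer to $z(t_k+\tau)$. On window $j$, steer to $z(t_i+\tau)$ instead. This gives a closed orbit through $E_\delta$ under a smooth periodic $\rho$, so $\beta_1$ is not safe.
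\end{proof}

\subsection{Necessary growth of the injections}

\begin{lem}\label{lem:nec}
There is a constant $C$, depending only on $\phi^0$, such that every safe level $\beta_1\ge2R$ satisfies
\begin{gather}
\int_0^1\frac{\phi_i(x)}{\phi_1(x)+R}\,dx\le3R,\qquad 1\le i\le n,\label{N1}\\
|\phi(x)|\le C\bigl(\phi_1(x)+\phi_2(x)\bigr)\quad\text{if }0<x\le\tfrac12\text{ and }\phi_1(x)\ge C.\label{N2}
\end{gather}
\end{lem}

Since $\phi_n\ge\beta_1$ on $(0,1]$ and $\phi_1$ is nondecreasing, \eqref{N1} implies
\begin{equation}\label{N0}
\phi_1(x)\ge\frac{\beta_1x}{3R}-R,\qquad 0<x\le1.
\end{equation}

\begin{proof}
By Lemma~\ref{lem:relax} and (F1), inclusion \eqref{relax} has a Lyapunov function $V$ for each $\delta$. All solutions constructed in this proof use $v=0$.

Let $z^*$ minimize $V$ on $\{|z_1|\ge1\}$. Every solution from $z^*$ has $|z_1|<1$ for $t>0$, so $|z_1^*|=1$. Such a solution can be continued nominally from any time, so by \eqref{obs} it stays in $\{|z|<R\}$. The inclusion is odd, so $-z^*$ has the same properties, and we may assume $z_1^*=1$.

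From $z^*$, use $\theta=1$ until the time $T$ at which $z_1=\delta$. Since $\dot z_n\le-\beta_1$, we have $T\le2R/\beta_1\le1$. Integrating the $i$th equation gives $\int_0^T\phi_i(z_1)\,dt\le3R$. Also $-\dot z_1\le\phi_1(z_1)+R$. Therefore
\[
\int_\delta^1\frac{\phi_i}{\phi_1+R}\,dx=\int_0^T\frac{\phi_i(z_1)}{\phi_1(z_1)+R}\,(-\dot z_1)\,dt\le3R.
\]
Letting $\delta\to0$ proves \eqref{N1}.

Suppose next that \eqref{N2} fails at $x$, where $C\ge2K+R+2M$ is still to be chosen. Take $\delta=x$ and $S=\{|z_1|\le1\}$, and define
\begin{equation}\label{g}
g=\frac{\phi(x)-\phi^0(x)}{\phi_1(x)-\phi^0_1(x)}.
\end{equation}
Then $g_1=1$ and
\begin{equation}\label{steep}
\frac{|g|}{1+|g_2|}\ge\frac{|\phi(x)|-M}{\phi_1(x)+\phi_2(x)+M}\ge\frac C4.
\end{equation}

\emph{Step 1: from every point of $S$ with $|z|=K/2$, some solution reaches $|z|=K$ within $S$.} We build the solution in stages and stop as soon as $|z|=K$.

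Call the use of $\theta=1$ in the region $x\le|z_1|\le1$ a \emph{reset}. During a reset, $|z_1|$ decreases with speed at least
\[
\phi_1(|z_1|)-K\ge\tfrac12\bigl(\phi_1(|z_1|)+R\bigr)\ge K.
\]
A reset thus lasts at most $1/K$. By \eqref{N1}, it changes each coordinate by at most $1+6R$, and so it changes $z$ by at most $C_1$.

First, reset if necessary until $|z_1|\le\frac12$. Now $|z|\ge R(\tau_0)$, so by \eqref{obs} a nominal solution reaches $|z_1|=1$ within time $\tau_0$. By symmetry, assume that it first does so at $z_1=1$. On its last passage from $\frac12$ to $1$ there is a time at which
\[
z_2\ge\dot z_1\ge1/(2\tau_0)=C_1+M+2.
\]
Follow the nominal solution up to that time, and then reset until $z_1=x$. At this point $\mu:=z_2-\phi_1^0(x)\ge2$.

Finally, hold $z_1=x$ by taking $\theta=\mu/(\phi_1(x)-\phi_1^0(x))$. This is admissible while $\mu\ge0$, because $z_2\le K\le\phi_1(x)$. The motion is $\dot z=Az-\phi^0(x)-\mu g$. If $\mu\ge1$ for the first $t$ time units of this stage, the increments satisfy
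\[
(|g|-K-M)\,t\le|\Delta z|\le2K,\qquad |\Delta\mu|\le(K+M+K|g_2|)\,t.
\]
By \eqref{steep}, if $C$ is large in terms of $K$ and $M$, these inequalities bound $t$ and force $|\Delta\mu|<1$. Hence $\mu$ cannot fall to $1$, and the sphere $|z|=K$ is reached.

\emph{Step 2: a mountain pass argument.} Let $\Gamma(r)>0$ be the infimum of $\max_\pi V$ over continuous paths $\pi$ in $S$ from $0$ to $\{|z|=r\}$. Since $V$ decreases along solutions, Step 1 gives $\Gamma(K)\le\Gamma(K/2)$.

Let $\Pi$ be the orthogonal projection onto $S$. On $B=S\cap\{|z|\le K\}$ define $\Theta(z)=\Pi(z-h\nabla V(z))$. For small $h>0$, the usual estimate for a projected gradient step gives
\[
|\Theta(z)-z|<K/2,\qquad V(\Theta(z))\le V(z)-|\Theta(z)-z|^2/(2h).
\]
Also $\Theta(0)=0$. At a fixed point of $\Theta$, the derivative of $V$ is nonnegative in every direction pointing into $S$. But at each nonzero $z\in B$, some velocity of \eqref{relax} points into $S$, and $V$ strictly decreases along it. On $|z_1|=1$, the velocity with $\theta=1$ does this. Thus $0$ is the only fixed point, and $V-V\circ\Theta$ has a positive lower bound on $B\cap\{V\ge\Gamma(K)/2\}$.

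Apply $\Theta$ to a nearly optimal path for $\Gamma(K)$, stopped when it first meets $|z|=K$. The new path lies in $S$, starts at $0$, crosses $|z|=K/2$, and has $\max V<\Gamma(K)$. Hence $\Gamma(K/2)<\Gamma(K)$, a contradiction.
\end{proof}

Lemma~\ref{lem:nec} shows that the growth rates in Theorem~\ref{thm:pos} are the smallest possible for power schedules.

\begin{thm}\label{thm:growth}
Let $n\in\{2,3\}$. If the power schedule \eqref{power} is rate-free, then
\[
\liminf_{\beta\to\infty}k_i(\beta)/\beta^{\,n-1}>0,\qquad 1\le i<n.
\]
In particular, the customary scaling $k_i=\lambda_i\beta^{i/n}$ is not rate-free for any constants $\lambda_i$.
\end{thm}

\begin{proof}
Every level $\beta$ is safe, and \eqref{N0} gives $k_1\ge\beta/(3R)-R$ for large $\beta$. This settles $n=2$. For $n=3$, inequality \eqref{N1} with $i=2$ gives $k_2\le4R(k_1+R)\le8Rk_1$ for large $\beta$. Then \eqref{N2} at $x=(C/k_1)^{3/2}$ gives
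\[
\beta\le C^2+Ck_2(C/k_1)^{1/2}\le C^2+C(8RCk_2)^{1/2}.
\]
So $k_2$, and with it $k_1$, grows at least quadratically.
\end{proof}

\subsection{Orders four and higher}

The last ingredient is the instability of the relay system
\begin{equation}\label{relay}
\dot w=Aw-c\,w_1+ue_m,\qquad u\in U(w):=-\beta_m\sgn(w_1)+\varepsilon\sgn(w_2),
\end{equation}
where $w,c\in\bbR^m$ and $0<\varepsilon<\beta_m$. Instability of relay feedback with relative degree at least three goes back to Anosov \cite{Anosov}. We need a strict Chetaev function, and we need it for $m=2$ as well. We construct one with the domination argument commonly used for homogeneous systems \cite{APA}.

\begin{lem}\label{lem:relay}
Let $m\ge2$. There are $r\in(0,1]$, a continuous positive definite $\omega$, and a continuous $W$ with the following properties. We have $W(0)=0$, and $W$ is positive at points arbitrarily close to $0$. Along every solution of \eqref{relay} in $\{|w|\le r\}$,
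\begin{equation}\label{chet}
W(w(t_2))-W(w(t_1))\ge\int_{t_1}^{t_2}\omega(w(t))\,dt,\qquad t_1\le t_2.
\end{equation}
\end{lem}

\begin{proof}
Give $w_i$ the weight $m+1-i$. Let $H$ be positive definite, homogeneous of degree one for these weights, and smooth off the origin. First take $c=0$, and define
\begin{align*}
m\text{ odd}:&\quad Q=\tfrac12\sum_{i=1}^m(-1)^iw_iw_{m+1-i},&&l=1,\quad d=m+1,\\
m\text{ even}:&\quad Q=\tfrac12\sum_{i=2}^m(-1)^iw_iw_{m+2-i}+\beta_m|w_1|,&&l=2,\quad d=m.
\end{align*}
The function $Q$ is homogeneous of degree $d$ and is positive somewhere. The derivatives of the sums telescope. For odd $m$ we get $\dot Q=-w_1u\ge(\beta_m-\varepsilon)|w_1|$. For even $m$ we get $\dot Q=\varepsilon|w_2|$ almost everywhere, using that $w_2=\dot w_1=0$ at almost every time when $w_1=0$. In both cases $\dot Q\ge\varepsilon_0|w_l|$ for some $\varepsilon_0>0$.

Let $W_i=w_iw_{i+1}H^{d_i}$ for $l\le i<m$, and $W_m=-w_mw_1H^{d_m}$. The exponents $d_i$ are chosen to make each degree equal to $d$. The derivatives $\dot W_i$ are continuous functions on the compact set $Z=\{(w,u):H(w)=1,\ u\in U(w)\}$. Put $Z_i=Z\cap\{w_l=\dots=w_i=0\}$. On $Z_m$, which is empty if $l=1$, we have $\dot W_m=-w_1u>0$. For $i<m$, we have $\dot W_i=w_{i+1}^2$ on $Z_i$, and this vanishes only on $Z_{i+1}$.

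If $f\ge0$ and $f_0$ are continuous on a compact set and $f_0>0$ on $\{f=0\}$, then $f_0+\kappa f>0$ for all large $\kappa$. Apply this in turn on $Z_{m-1},\dots,Z_l$, and finally on $Z$ with $f=\varepsilon_0|w_l|$. We obtain
\[
W=\kappa Q+\sum_{i=l}^m\kappa_iW_i,\qquad \dot W\ge2\omega_0H^{d-1},
\]
for some $\omega_0>0$. For large $\kappa$, the function $W$ is positive somewhere, and by homogeneity it is so arbitrarily near $0$. It is locally Lipschitz because $d\ge m$.

For general $c$, the extra terms $-c_iw_1\partial_iW$ in $\dot W$ have degree $d-1+i\ge d$. Hence $\dot W\ge\omega_0H^{d-1}=:\omega$ near the origin.
\end{proof}

\begin{thm}\label{thm:neg}
Let $n\ge4$, and let $\varphi$ be a schedule satisfying (R1). Then there is a $C^\infty$ periodic perturbation $\rho$ for which \eqref{sys}, \eqref{law} has a nonzero periodic solution. One can take $|\rho|\le\eta\beta^*$, where $\beta^*$ depends only on $\eta$ and on the nominal injection $\phi^0$. Together with Theorem~\ref{thm:pos}, this shows that a rate-free schedule of order $n\ge2$ exists if and only if $n\le3$.
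\end{thm}

\begin{proof}
Suppose that no such $\beta^*$ exists. Then for every large integer $j$, the level $\beta_1=j$ is safe for some schedule with nominal injection $\phi^0$. Let $\phi^j$ be the full injection of that schedule at level $j$. Put $x_j=j^{-1/2}$, and define $g^j$ by \eqref{g} with $\phi=\phi^j$ and $x=x_j$. By \eqref{N0} and \eqref{N2},
\[
\phi_1^j(x_j)\to\infty,\qquad \liminf g_2^j\ge0,\qquad |g^j|=O(1+|g_2^j|).
\]
After passing to a subsequence, either $g^j$ is bounded or $g_2^j\to+\infty$. Set $q=1$ in the first case and $q=2$ in the second. In both cases we may assume that $g^j/g_q^j$ converges. Let $m=n-q$, and let $c$ consist of the last $m$ entries of the limit. Since $n\ge4$, we have $m\ge2$.

Let $\chi_\delta(z)$ be $\{1\}$ in the interior of $E_\delta$, $[0,1]$ on its boundary, and $\{0\}$ outside it. Let $G_j$ be the inclusion obtained from \eqref{relax}, with $\phi=\phi^j$ and $\delta=x_j/2$, by the feedback
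\[
\theta\in\chi_{x_j}(z),\qquad v\in\varepsilon\,\chi_{x_j/2}(z)\sgn(z_{q+2}).
\]
It is upper semicontinuous with nonempty compact convex values. By Lemma~\ref{lem:relax}, its origin is globally asymptotically stable.

\emph{Step 1: the limit system.} Let $z^j$ be solutions of $G_j$ on $[0,\infty)$ with $|z^j|\le1$, whose first $q$ coordinates vanish at $t=0$. We show that these coordinates tend to zero uniformly. We also show that, after any time shifts, the last $m$ coordinates converge locally uniformly along a subsequence to a solution of \eqref{relay}. We take $j$ large and omit it from $z^j$.

Since $\phi_1^j(x_j)>1$, the quantity $|z_1|$ decreases whenever it exceeds $x_j$. So $|z_1|\le x_j$, and $\varphi(\beta_m,z_1)\to0$ uniformly. Almost everywhere,
\begin{equation}\label{wall}
\dot z=Az-\varphi(\beta_m,z_1)-\mu g^j+u^je_n,\qquad u^j\in v-\beta_m\sgn(z_1).
\end{equation}
Here $\mu z_1\ge0$, and $\mu=0$ when $|z_1|<x_j$. At almost every time when $|z_1|=x_j$, we have $\dot z_1=0$ and $\mu=z_2-\varphi_1(\beta_m,z_1)$. Write $\sigma_j=\varphi_1(\beta_m,x_j)$, so that $\sigma_j\to0$. On any interval where $z_2\ge\sigma_j$,
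\begin{equation}\label{mono}
z_1\text{ is nondecreasing, and }\dot z_1\ge z_2-\sigma_j\text{ while }z_1<x_j.
\end{equation}

Fix $\gamma>0$. On an interval where $z_2\ge\gamma$, property \eqref{mono} shows that $z_1$ reaches $x_j$ within time $4x_j/\gamma$, if the interval lasts that long, and stays there. Almost everywhere, $\mu=0$ before this time and $\mu\ge\gamma/2$ after it. If $q=2$, then $\dot z_2\le2$ before this time and $\dot z_2\le2-g_2^j\gamma/2<0$ after it. Since $z_2(0)=0$, symmetry gives $|z_2|\le\gamma+8x_j/\gamma$ at all times. Thus $z_2\to0$ uniformly when $q=2$.

Next, on an interval where $z_{q+1}\ge\gamma$, we have $z_1=x_j$ after an initial time $o(1)$. For $q=1$ this was just shown. For $q=2$, note that $\dot z_2\ge\gamma/2$ unless $\mu>0$, and that $\mu>0$ requires $z_1=x_j$ and $z_2>\sigma_j$. Since $z_2\to0$, after a time $o(1)$ we have $z_2\ge\sigma_j$ for the rest of the interval. By \eqref{mono}, $z_1$ then reaches $x_j$ within a further time $(8x_j/\gamma)^{1/2}$ and stays there. The symmetric statement holds where $z_{q+1}\le-\gamma$.

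Define $w_i^j=z_{q+i}-(g^j_{q+i}/g^j_q)z_q$ for $1\le i\le m$. Then $w^j_i-z_{q+i}\to0$ uniformly, and $\mu$ cancels when we differentiate using \eqref{wall}:
\[
\dot w^j=Aw^j-c\,w_1^j+u^je_m+o(1),\qquad |u^j|\le\beta_m+\varepsilon.
\]
After any time shifts, a subsequence of $w^j$ converges locally uniformly to some $w$, and $u^j$ converges weakly$^*$ to some $u$. Near a time with $w_1\ne0$, we eventually have $z_1=x_j\sgn(w_1)$. There $u^j\in-\beta_m\sgn(w_1)+\varepsilon\sgn(z_{q+2})$, so $u\in U(w)$ almost everywhere. At almost every time with $w_1=0$, we have $w_2=\dot w_1=0$, and $U(w)$ is the whole interval $[-\beta_m-\varepsilon,\beta_m+\varepsilon]$. Hence $w$ solves \eqref{relay}.

\emph{Step 2: bounded solutions of the limit system.} Take $r,W,\omega$ from Lemma~\ref{lem:relay}. Suppose that a solution of \eqref{relay} stays in $\{|w|\le r\}$ on a forward or backward half-line. By \eqref{chet}, $\omega(w)$ is integrable and $W(w)$ is monotone there. Hence $W(w(t))\to0$ at the infinite end. Speeds in this ball are bounded, so \eqref{chet} also gives a $\gamma_0>0$ such that
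\begin{equation}\label{gap}
|w(t_0)|=r/2\ \text{ and }\ |w|\le r\text{ on }[t_0,\infty)\quad\Longrightarrow\quad W(w(t_0))\le-\gamma_0.
\end{equation}
Choose $w^0$ with $W(w^0)>0$ and $|w^0|<r/2$, so small that $|W|<\gamma_0$ on the segment $[0,w^0]$. Let $z^0=(0,w^0)\in\bbR^q\times\bbR^m$.

\emph{Step 3: a connectedness argument.} For all large $j$, some solution of $G_j$ from $z^0$ leaves $\{|z|\le r/2\}$. Otherwise Step 1 would give a solution of \eqref{relay} from $w^0$ that stays in this ball. Along it $W\ge W(w^0)>0$, contrary to Step 2.

By (F1), there is a time $T_j$ from which on all solutions of $G_j$ starting in $[0,z^0]$ satisfy $|z|<r/2$. By (F2), their restrictions to $[0,T_j]$ form a connected set. On this set the continuous functional $\max_t|z(t)|$ takes the value $0$ and a value above $r/2$. So there is a solution $z^j$ of $G_j$ starting in $[0,z^0]$ with
\[
\max_{t\ge0}|z^j(t)|=|z^j(t_j)|=r/2
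\]
for some $t_j$. Apply Step 1 to these solutions.

If $t_j$ has a finite limit point $t_*$, we obtain a solution of \eqref{relay} on $[0,\infty)$ with $w(0)\in[0,w^0]$, $|w|\le r/2$ and $|w(t_*)|=r/2$. Then $W(w(t_*))\ge W(w(0))>-\gamma_0$, contrary to \eqref{gap}.

If $t_j\to\infty$, shifting by $t_j$ gives a solution on $\bbR$ with $|w|\le r/2=|w(0)|$. Since $W(w(t))\to0$ as $t\to-\infty$, we get $W(w(0))\ge0$, again contrary to \eqref{gap}.
\end{proof}

\begin{rem}
The failure comes from the variation of the gain and does not need a large perturbation. Take any $0<\varepsilon<\beta_m/2$. In Lemma~\ref{lem:relax}, use the pairs $(\beta,\rho)=(\beta_m,\pm2\varepsilon)$ and $(\beta_1,\pm2\varepsilon)$ in place of \eqref{law}. The same proof then gives a nonzero periodic solution of \eqref{sys} with smooth periodic $\beta\ge\beta_m$ and $\rho$, where $|\rho|\le2\varepsilon$.
\end{rem}

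\begin{rem}
The dependence of $\beta^*$ on $\phi^0$ cannot be removed. If an upper bound on $\beta$ is known in advance, then $\beta-\rho\sgn(z_1)$ lies in a known compact interval of positive numbers. Suitable constant gains $k_1,\dots,k_{n-1}$ then give convergence \cite{Levant03}. Theorem~\ref{thm:neg} says that for $n\ge4$ each low-gain design supports only a bounded range of adaptation, however the injections are retuned above $\beta_m$.
\end{rem}

\section{Examples}\label{sec:exam}

The perturbation observer of \cite{Xiong} has the error system \eqref{sys}, \eqref{power} with $n=3$, where $\rho$ is the derivative of the perturbation being estimated. Levant's differentiator for two derivatives of a signal $f$ has the same error system, with $\rho=\pm f'''$. Suppose that a measurable, locally bounded $L(t)\ge|\rho(t)|$ is available. Theorem~\ref{thm:pos} with $\nu=1$ gives the gains
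\[
\beta=L+1,\qquad k_1=4\beta^2+9,\qquad k_2=2k_1.
\]
For the initial error $z=(1,1,1)$ we have $a(z)=3$, $a(-z)=\sqrt2$ and $V_3(z)=9$. The estimates are therefore exact for $t\ge9$. This bound is the same whether $L$ is constant, jumps between widely separated values, or grows like $\exp(t^2)$. The gains fall as soon as $L$ falls.

For $n=4$, three power schedules illustrate the three stages of the obstruction. The customary choice $k_i\propto\beta^{i/4}$ violates \eqref{N0}. The choice $k_i\propto\beta$ keeps the integrals in \eqref{N1} bounded, but it violates \eqref{N2}: where $\phi_1=C$, the term $\phi_2$ is of order $\beta^{1/3}$ while $\phi_4=\beta$. The choice $k_1,k_2\propto\beta^3$ and $k_3\propto\beta^2$ satisfies bounds of both forms, uniformly in $\beta$. It is excluded only by the relay instability used in Theorem~\ref{thm:neg}.

\section{Conclusion}\label{sec:con}

Within the class (S1)--(S2), the injections of a super-twisting observer can be scheduled on the current perturbation magnitude, with no bound on its size or rate, exactly when the order is at most three. For power injections, the least growth of the continuous gains is linear in $\beta$ at order two and quadratic at order three. From order four on, every nominally stable schedule has a nonzero periodic solution under some smooth periodic perturbation.

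The number $\beta^*$ is obtained by compactness and is not explicit. The results concern noise-free output injection. They do not cover injections with memory, or higher order sliding mode controllers that use the full state.

\end{document}
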